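# Popularity-Discounted Item Selection Converges on Fixed Segments but Can Lock In or Never Settle on Networks

Claude

*Autonomous unpublished manuscript*

Miller and Hosanagar obtain their best simulation results by combining probabilistic item selection with popularity discounting, but their theory covers only the first ingredient. We ask where the combination takes a market in the long run. We use an urn model with positive tastes, acceptance probabilities that are below one and independent of the item, and neighborhoods that do not adapt to purchases. When neighborhoods are separate segments, the market converges almost surely to the maximizer of sales entropy, weighted by the discount exponent, minus a Jensen–Shannon divergence between recommendations and tastes. The exponent therefore traces the exact efficient frontier between these two objectives. On general networks, discounting can destroy predictability. For every positive exponent, we construct a three-product market in which two interchangeable products lock into unequal shares with positive probability, and another in which shares almost surely never converge. With two products, the equilibrium is always unique and locally stable. Finally, measuring popularity on a control group restores almost sure convergence on every network and for any number of products.

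## 1 Introduction

A collaborative filter learns from purchases that it has helped to cause. Fleder and Hosanagar [2009] showed that this loop can lock in an early, accidental lead. Miller and Hosanagar [n.d.] respond with *probabilistic item selection*, which samples a recommendation in proportion to sales among a consumer's neighbors. For one segment and two products, they prove that expected market shares converge to the underlying tastes.

Their strongest simulation results come from hybrids that also use *popularity discounting*, in which each item's neighborhood sales are first divided by its total sales. Adding the discount lowers their simulated Gini coefficient from 0.731 to 0.670, and from 0.555 to 0.491 when neighbors are also sampled. A one-segment model cannot show what this rule does, because neighborhood sales and total sales then cancel. With several segments, each purchase makes an item more likely to be recommended locally and less likely to be recommended elsewhere.

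In this work, we ask what market these opposing feedbacks produce. Throughout, each neighborhood is fixed or drawn from a fixed distribution, and acceptance does not depend on the recommended item.

We have three main findings. First, on separate segments the hybrid solves an explicit optimization problem without knowing any tastes or acceptance rates. No recommender can match its long-run sales entropy while staying closer to tastes in Jensen–Shannon divergence. Second, on networks the discount can bring back the path dependence that probabilistic selection removed, and it can prevent convergence altogether. This happens in suitably constructed markets however weak the discount is. Three products suffice, and lock-in is impossible with two. Third, these failures require the discount to respond to the sales it influences. Any discount that settles at fixed positive values gives a unique limit on every network.

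## 2 Background on Feedback in Recommender Systems

**2.1 Related Literature.** The closest network model is that of Bressan et al. [2016]. Their consumers copy a neighbor's past purchase, with individual acceptance probabilities, on an arbitrary directed graph. They prove that expected shares converge to an explicit limit. That process is linear and is the undiscounted case of ours. For almost sure results on linear interacting urns, see Aletti and Ghiglietti [2017]. We show that predictability survives every fixed reweighting of items, which makes the process nonlinear, but not reweighting by current popularity.

The closest optimization results are those of Zhu et al. [2023], who build on Maldonado et al. [2018]. They show that certain trial-offer markets converge to maximizers of entropy-regularized objectives. Feedback in those markets is positive and acts through global shares alone.

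Several of our ingredients come from elsewhere. A tunable discount exponent is used by Christoffel et al. [2015]. On segments, the standard discount normalizes the columns and then the rows of the sales matrix. This is a step of Sinkhorn's [1964] algorithm, and of proportional response with equal valuations [Birnbaum et al., 2011]. Our Lyapunov calculation for segments is the one for logit dynamics in potential games [Hofbauer and Sandholm, 2002]; what we add is the identification of the potential when unaided purchases are present. With a fixed discount, our mean dynamics are a version of Kingman's [1978] mutation–selection model with migration between groups. Bürger [2014] surveys migration–selection models.

**2.2 Measuring Diversity.** We measure the diversity of market shares $m$ by the entropy $H(m)=-\sum_j m_j\log m_j$. We also write $m\prec m'$ if, for every $k$, the $k$ largest entries of $m$ sum to no more than the $k$ largest entries of $m'$. This implies that $m$ has a weakly lower Gini coefficient.

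To measure fidelity to tastes, we follow the idea of calibration [Steck, 2018] and compare what consumers are recommended with what they would buy unaided. The comparison that emerges is the weighted Jensen–Shannon divergence [Lin, 1991]:

$$\mathrm{JS}_\pi(\theta,y)=H\big((1-\pi)\theta+\pi y\big)-(1-\pi)H(\theta)-\pi H(y).$$

For $0<\pi<1$, it is nonnegative and vanishes only at $y=\theta$.

## 3 Model

**3.1 Market Framework.** There are $J$ products and $I$ classes of consumers. A class may be a single consumer. Class $i$ has four characteristics:

1. *Weight*: an arrival probability $w_i>0$, with $\sum_i w_i=1$.
2. *Taste*: a probability vector $\theta_i$ over products, with positive entries.
3. *Acceptance rate*: a number $\pi_i\in[0,1)$.
4. *Neighborhood*: a nonempty set $\mathcal N_i$ of classes, drawn independently at each visit from a fixed distribution. It may be deterministic.

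The matrix $P$ counts past purchases by class and product, and starts with arbitrary positive integer entries. In each period, one consumer arrives, from class $i$ with probability $w_i$. She buys the recommended product with probability $\pi_i$ and otherwise draws a product from $\theta_i$. Her purchase is added to $P$.

**3.2 Discounted Item Selection.** For an exponent $\gamma\ge0$, the recommendation is sampled according to

$$\Pr(\text{recommend } j)\ \propto\ \Big(\sum_{k\in\mathcal N_i}P_{kj}\Big)\Big(\sum_{k=1}^I P_{kj}\Big)^{-\gamma}.\tag{1}$$

The case $\gamma=0$ is probabilistic item selection. The case $\gamma=1$ is the hybrid $[P^{-1}]+[\mathrm{PI}]$ of Miller and Hosanagar. Random neighborhoods give their three-way hybrid with similarities held fixed.

**3.3 Theory.** Formal statements and proofs are in Appendix A.

*Separate segments.* Suppose that $\mathcal N_i=\{i\}$ and $\pi_i>0$ for all $i$. If $y_i$ is the distribution of recommendations accepted by class $i$, long-run market shares are $m(y)=\sum_i w_i[(1-\pi_i)\theta_i+\pi_iy_i]$. Proposition 1 shows that $y$ converges almost surely to the unique maximizer of

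$$\Psi_\gamma(y)=\gamma H(m(y))-D(y),\qquad D(y)=\sum_i w_i\,\mathrm{JS}_{\pi_i}(\theta_i,y_i).\tag{2}$$

The exponent is thus the rate at which the algorithm trades fidelity for diversity. The case $\gamma=0$ recovers unbiasedness.

*Networks.* On any network, every equilibrium is at least as diverse, in the order $\prec$, as the undiscounted limit (Proposition 2). With two products, there is one equilibrium and it is stable (Proposition 3). With three, there can be several stable equilibria, or none (Proposition 4).

A penalty on popularity can reward popularity in the following way. A niche product spreads along a chain of consumers, and it spreads faster among fans of a more heavily discounted product. Suppose that the chain consists mostly of fans of product 3 but ends in a comparatively large group of fans of product 2. When product 3 pulls ahead, its discount grows. The niche product then travels better along the chain and takes sales from product 2. Adding the mirror image of this chain makes a lead for either product self-sustaining. Arranging the fans so that a correction follows with a delay prevents convergence.

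## 4 Evaluation

**4.1 Comparison Algorithms.** Table 1 compares rule (1) with a variant that measures popularity on a control group receiving no recommendations. If that group has positive tastes, its discount factors converge to positive constants by the law of large numbers, so Proposition 2 applies.

Table 1. Long-Run Behavior for $\gamma>0$

| Popularity measured on | Neighborhoods | Products | Outcome |
|---|---|---|---|
| All sales | Separate segments | Any number | Almost sure convergence to the maximizer of (2) |
| All sales | Arbitrary | Two | One equilibrium, locally stable |
| All sales | Arbitrary | Three | Lock-in and almost sure nonconvergence are both possible |
| Control group | Arbitrary | Any number | Almost sure convergence to a deterministic limit |

**4.2 Practical Considerations.** Our counterexamples establish what is possible, not what is typical. They use long chains, and their effect on aggregate shares is small. Apart from a group of arbitrarily small weight that ignores recommendations, all their consumers have the same prescribed acceptance rate. For two products, we do not prove global convergence. For the control-group variant, we prove convergence but not efficiency.

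## 5 Conclusion

In this model, whether discounting and probabilistic selection work well together depends on the neighborhoods. On separate segments, they attain the efficient frontier between sales entropy and Jensen–Shannon fidelity. On networks, their combination can make an otherwise predictable market unpredictable, and taking the popularity measure out of the feedback loop removes this risk. Neighborhoods that adapt to purchases remain outside our analysis.

## References

G. Aletti and A. Ghiglietti. 2017. Interacting generalized Friedman's urn systems. *Stochastic Processes and their Applications* 127. arXiv:1601.01550.

M. Benaïm. 1999. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*. Springer, 1–68.

B. Birnbaum, N. Devanur, and L. Xiao. 2011. Distributed algorithms via gradient descent for Fisher markets. In *Proc. ACM EC*.

M. Bressan, S. Leucci, A. Panconesi, P. Raghavan, and E. Terolli. 2016. The limits of popularity-based recommendations, and the role of social ties. In *Proc. KDD*. arXiv:1607.04263.

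R. Bürger. 2014. A survey of migration-selection models in population genetics. *Discrete and Continuous Dynamical Systems B* 19. arXiv:1309.2576.

F. Christoffel, B. Paudel, C. Newell, and A. Bernstein. 2015. Blockbusters and wallflowers: Accurate, diverse, and scalable recommendations with random walks. In *Proc. RecSys*.

D. Fleder and K. Hosanagar. 2009. Blockbuster culture's next rise or fall: The impact of recommender systems on sales diversity. *Management Science* 55, 697–712.

J. Hofbauer and W. Sandholm. 2002. On the global convergence of stochastic fictitious play. *Econometrica* 70, 2265–2294.

J. F. C. Kingman. 1978. A simple model for the balance between selection and mutation. *Journal of Applied Probability* 15, 1–12.

J. Lin. 1991. Divergence measures based on the Shannon entropy. *IEEE Transactions on Information Theory* 37, 145–151.

F. Maldonado, P. Van Hentenryck, G. Berbeglia, and F. Berbeglia. 2018. Popularity signals in trial-offer markets with social influence and position bias. *European Journal of Operational Research* 266. arXiv:1512.07251.

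A. P. Miller and K. Hosanagar. n.d. Improving recommendation diversity with probabilistic item selection. Manuscript.

R. Pemantle. 1990. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18, 698–712.

R. Sinkhorn. 1964. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics* 35, 876–879.

H. Steck. 2018. Calibrated recommendations. In *Proc. RecSys*.

H. Zhu, Y. K. Cheung, and L. Xie. 2023. Stability and efficiency of personalised cultural markets. In *Proc. ACM Web Conference*. arXiv:2302.06226.

## A Appendix

**A.1 General Analytical Framework.** Let $x_i^t$ be row $i$ of $P$ at time $t$, normalized to sum to one, and let $m^t$ be the market shares. For a state $x=(x_1,\dots,x_I)$ and a positive vector $b$ of discount factors, define

$$W_{ik}=\frac{w_k\mathbf 1\{k\in\mathcal N_i\}}{\sum_{l\in\mathcal N_i}w_l},\qquad z_i=\sum_kW_{ik}x_k,\qquad S_b(z)_j=\frac{b_jz_j}{\langle b,z\rangle},$$

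$$T_i(x;b)=(1-\pi_i)\theta_i+\pi_i\,\mathbb E\,S_b(z_i).$$

The expectation is over $\mathcal N_i$. Put $m=\sum_iw_ix_i$, and let $T(x)$ denote $T(x;b)$ with $b_j=m_j^{-\gamma}$. The mean dynamics are

$$\dot x=T(x)-x.\tag{3}$$

The map $T$ preserves the compact convex set $\Omega$ of states with $x_i\ge(1-\pi_i)\theta_i$ for all $i$. An *equilibrium* is a fixed point of $T$, and one exists by Brouwer's theorem. It is *stable* if all eigenvalues of the Jacobian of (3) have negative real part, and *unstable* if some eigenvalue has positive real part.

Let $|P|$ be the total number of purchases. The matrix $X=P/|P|$ is a stochastic approximation with step size $1/(|P|+1)$, bounded martingale noise, and a drift that is smooth on positive matrices. By the law of large numbers, its row sums tend to $w$ and the limit points of $x^t$ lie in $\Omega$. When the row sums equal $w$, the drift is (3) under the substitution $X_{ij}=w_ix_{ij}$. The row sums contribute only the eigenvalue $-1$.

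Every finite purchase sequence has positive probability. Near an equilibrium, every entry of $P$ is incremented with probability bounded away from zero, so the noise is nondegenerate in every direction. The following standard results therefore apply.

- **(F1)** Almost surely, the set $\mathcal X\subset\Omega$ of limit points of $x^t$ is nonempty, compact, and invariant under (3) in both directions of time [Benaïm, 1999, Section 4 and Theorem 5.7]. A vanishing error in the drift is allowed. Hence the same holds with $T(\cdot\,;b)$ in place of $T$ when the discount factors converge almost surely to a fixed positive $b$.
- **(F2)** Each stable equilibrium is the limit of $x^t$ with positive probability [Benaïm, 1999, Theorem 7.3].
- **(F3)** Each unstable equilibrium is the limit of $x^t$ with probability zero [Pemantle, 1990, Theorem 1].

**A.2 Base Case: Separate Segments.**

**Proposition 1.** *Suppose that $\mathcal N_i=\{i\}$ and $\pi_i>0$ for all $i$. For every $\gamma\ge0$, the function $\Psi_\gamma$ has a unique maximizer $y^\gamma$, and almost surely $x_i^t\to(1-\pi_i)\theta_i+\pi_iy_i^\gamma$ for all $i$. Moreover, $y^\gamma$ uniquely minimizes $D(y)$ subject to $H(m(y))\ge H(m(y^\gamma))$. The entropy $H(m(y^\gamma))$ is continuous and nondecreasing in $\gamma$. It equals $H(\sum_iw_i\theta_i)$ at $\gamma=0$ and tends to $\max_yH(m(y))$ as $\gamma\to\infty$.*

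*Proof.* Parameterize $\Omega$ by $x_i=(1-\pi_i)\theta_i+\pi_iy_i$. Up to a constant,

$$-D(y)=\sum_{i,j}w_i\big(x_{ij}\log x_{ij}-\pi_iy_{ij}\log y_{ij}\big).$$

The second derivative of the $(i,j)$ term in $y_{ij}$ is $-w_i\pi_i(1-\pi_i)\theta_{ij}/(x_{ij}y_{ij})<0$. Since $H(m(y))$ is concave, $\Psi_\gamma$ is strictly concave and has a unique maximizer.

In these coordinates, (3) reads $\dot y_i=q_i-y_i$, where $q_i$ is the probability vector with $q_{ij}\propto x_{ij}m_j^{-\gamma}$. For positive $y$,

$$\frac{\partial\Psi_\gamma}{\partial y_{ij}}=w_i\pi_i\big(\log x_{ij}-\gamma\log m_j-\log y_{ij}-\gamma\big)=w_i\pi_i\Big(\log\frac{q_{ij}}{y_{ij}}+C_i\Big),$$

where $C_i$ does not depend on $j$. Consequently,

$$\frac{d}{dt}\Psi_\gamma=\sum_{i,j}w_i\pi_i\,(q_{ij}-y_{ij})\log\frac{q_{ij}}{y_{ij}}\ \ge 0.$$

Equality forces $q=y$. The gradient is then constant within each row, so $y=y^\gamma$ by concavity.

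Every point of $\mathcal X$ has a backward orbit in $\Omega$, along which $q>0$. It therefore has $y>0$. At a point minimizing $\Psi_\gamma$ on $\mathcal X$, the derivative along the orbit is zero, so that point is $y^\gamma$. The minimum over $\mathcal X$ is thus the global maximum, and $\mathcal X=\{y^\gamma\}$.

For $y\ne y^\gamma$, optimality gives

$$D(y)-D(y^\gamma)>\gamma\,[H(m(y))-H(m(y^\gamma))].$$

This proves the constrained minimization claim. Adding these inequalities for two exponents gives monotonicity. Boundedness of $D$ gives the limit as $\gamma\to\infty$. Continuity follows from uniqueness and compactness, and $y^0=\theta$. ■

**A.3 Guarantees on Arbitrary Networks.**

**Proposition 2.** *Let the neighborhoods be arbitrary.*

*(a) Replace the discount in (1) by positive factors $b^t_j$, known at time $t$, that converge almost surely to a fixed positive vector $b$. Then $T(\cdot\,;b)$ has a unique fixed point $x(b)$, and $x^t\to x(b)$ almost surely.*

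*(b) Let $m^0$ be the limiting market shares for $\gamma=0$. For every $\gamma\ge0$, every equilibrium of (3) satisfies $m\prec m^0$.*

The proof rests on the following lemma.

**Lemma 1.** *For fixed positive $b$, the map $T(\cdot\,;b)$ has a unique fixed point $x(b)$, to which its iterates converge. The only nonempty compact invariant subset of $\Omega$ for $\dot x=T(x;b)-x$ is $\{x(b)\}$.*

*Proof.* Let $x^*$ be a fixed point, which exists by Brouwer's theorem. The function $f(u,v)=u-v-v\log(u/v)$ is jointly convex and nonnegative, and vanishes only at $u=v$. Set $d(z,z^*)=\sum_jb_jf(z_j,z_j^*)$.

For positive probability vectors $z,z^*$, write $Z=\langle b,z\rangle$ and $q=S_b(z)$, and define $Z^*,q^*$ likewise. Direct expansion gives

$$d(z,z^*)=f(Z,Z^*)+Z^*\sum_jf(q_j,q_j^*).$$

Let product $l$ have the largest discount factor. It follows that $d(q,q^*)\le(b_l/Z^*)\,d(z,z^*)$. Applying joint convexity before and after this inequality, we obtain

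$$d\big(T_i(x;b),x_i^*\big)\le\sum_kM_{ik}\,d(x_k,x_k^*),\qquad M_{ik}=\pi_ib_l\,\mathbb E\frac{W_{ik}}{\langle b,z_i^*\rangle}.$$

The row sums of $M$ may exceed one. However, the positive vector $\nu_i=x^*_{il}$ satisfies the fixed point equation

$$\nu_i=(1-\pi_i)\theta_{il}+(M\nu)_i.$$

Hence $M\nu\le(1-\sigma)\nu$, where $\sigma=\min_i(1-\pi_i)\theta_{il}>0$. The function $V(x)=\max_id(x_i,x_i^*)/\nu_i$ therefore satisfies

$$V(T(x;b))\le(1-\sigma)V(x).$$

This proves uniqueness and convergence of the iterates.

Since $V$ is convex, $V((1-h)x+hT(x;b))\le(1-\sigma h)V(x)$ for $0\le h\le1$. As $V$ is Lipschitz on $\Omega$, solutions obey $V(x(t))\le e^{-\sigma t}V(x(0))$. The maximum of $V$ on a compact invariant set must therefore be zero. ■

*Proof of Proposition 2.* Part (a) follows from Lemma 1 and (F1).

For (b), let $E$ consist of the $k$ best-selling products at the equilibrium. Discount factors in $E$ are no larger than those outside it, so $S_b(z)(E)\le z(E)$ for every $z$. Write $x(E)$ for the vector with entries $x_i(E)$, and put $\Pi=\operatorname{diag}(\pi_i)$. Then

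$$x(E)\le(\mathrm{Id}-\Pi)\theta(E)+\Pi\,\mathbb E[W]\,x(E).$$

The undiscounted limit $x^0$ satisfies this relation with equality. The inverse of $\mathrm{Id}-\Pi\,\mathbb E[W]$ is nonnegative, so $x(E)\le x^0(E)$. Thus $m(E)\le m^0(E)$, which is at most the sum of the $k$ largest entries of $m^0$. ■

**A.4 Two Products.**

**Proposition 3.** *If $J=2$, then for arbitrary neighborhoods and every $\gamma\ge0$ there is exactly one equilibrium, and it is stable. In particular, $x^t$ has no other possible limit, almost surely.*

*Proof.* Identify each probability vector with its first coordinate, and put $\kappa=b_1/b_2$. The map $T(x;b)$ is nondecreasing in $x$ and in $\kappa$. By convergence of the iterates in Lemma 1, $x(b)$ is nondecreasing in $\kappa$. An equilibrium also satisfies $\kappa=((1-m)/m)^\gamma$, which is nonincreasing in $m$. All equilibria therefore have the same $\kappa$, and they coincide by Lemma 1.

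For stability, let $h(p)=p(1-p)$ and $q_i=S_b(z_i)$, and measure perturbations of $x_i$ in units of $h(x_i)$. The derivative of $T$ becomes $G-g\phi^{\mathsf T}$, where

$$G_{ik}=\frac{\pi_i}{h(x_i)}\mathbb E\frac{h(q_i)W_{ik}h(x_k)}{h(z_i)},\qquad g_i=\frac{\pi_i\,\mathbb E\,h(q_i)}{h(x_i)},\qquad \phi_k=\frac{\gamma w_kh(x_k)}{h(m)}.$$

Concavity of $h$ gives $G\mathbf 1\le g$. It also gives $g_i<1$, because $h(\theta_i)>0$. Hence $Gg\le g$, and the numbers $\sigma_k=\phi^{\mathsf T}G^kg$ are nonincreasing and tend to zero geometrically.

Suppose that the Jacobian of (3) has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. With $\zeta=1/(1+\lambda)$, the rank-one determinant formula gives

$$1+\sum_{k\ge0}\sigma_k\zeta^{k+1}=0.$$

This excludes $\lambda=0$, so $|\zeta|<1$. Summation by parts, as in the Eneström–Kakeya theorem, turns the equation into

$$\lambda+\sum_{k\ge0}(\sigma_k-\sigma_{k+1})(1-\zeta^{k+1})=0.$$

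The left side has positive real part unless every $\sigma_k$ is zero, and in that case it equals $\lambda\neq0$. Both cases are contradictions. ■

**A.5 Loss of Predictability with Three Products.**

**Proposition 4.** *For every $\gamma>0$ and $\pi\in(0,1)$, there are three-product markets of each of the following kinds, whatever the initial purchase history.*

*(a) With positive probability, $m^t$ converges to a limit with $m_2>m_3$. With positive probability, it converges to a limit with $m_3>m_2$.*

*(b) Almost surely, $m^t$ does not converge.*

*In both markets, every neighborhood is one fixed class. Every class has acceptance rate $\pi$, except for four classes with rate zero whose total weight can be arbitrarily small. The parameters are symmetric under exchanging products 2 and 3, so without the discount these products have equal limiting shares.*

*Construction.* We first allow zero weights and zero tastes, and remove them at the end. A class with the single neighbor $k$ has $z_i=x_k$, so (3) remains meaningful.

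Put $\kappa=2/\pi$, $c=\kappa-1>1$, and $\rho=(1+\pi)/2$. Let $m^\circ=(\mu_1,\mu,\mu)$ be the probability vector with $(\mu/\mu_1)^\gamma=\kappa$. For constants $K>0$ and $U_0$ to be chosen, define

$$R=ce^{U_0},\qquad A(U)=\frac1{c+Re^{-U}}.$$

Let $n$ be large and $\delta=K/n$. Constants written as $C$ or hidden in $O(\cdot)$ may depend on $\gamma,\pi,K,U_0$, but not on $n$. Write $e_j$ for the unit vectors. A *source* is a class with weight zero and acceptance rate zero, whose neighbor is itself. The market has two parts.

- **Background.** For each product $j$, a class with weight $(1-2\delta)m^\circ_j$ and taste $e_j$ has as its neighbor a source with taste $e_j$.
- **Two chains.** For $s\in\{2,3\}$, chain $s$ has classes $1,\dots,N$, and the neighbor of class $k$ is class $k+1$. Class 1, the *head*, has weight $\delta$, and the others have weight zero. Class $N+1$ is a source shared by both chains, with taste $(\varepsilon,\frac{1-\varepsilon}2,\frac{1-\varepsilon}2)$, where $\varepsilon=2^{-N}/R$.

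Class $k\le N$ has taste $e_{s_k}$, with $s_k\in\{2,3\}$. Write $\bar s=5-s$ for the rival of $s$. Reading from the head, the tastes in chain $s$ are:

- for (a), $n$ copies of $s$ followed by $2n$ copies of $\bar s$;
- for (b), $n$ copies of $s$, then $3n$ of $\bar s$, then $2n$ of $s$.

At equilibrium, the sources and background classes equal their tastes. Thus $m$ is $(1-2\delta)m^\circ$ plus $\delta$ times the sum of the two head states. Rescale the discount factors as

$$b=(\kappa,e^{-u_2},e^{-u_3}),\qquad u_s=\gamma\log(m_s/m_1)-\log\kappa.$$

Then $u=O(1/n)$, whatever the head states are. Given $u$, the stationary states of a chain are determined by

$$x_k=(1-\pi)e_{s_k}+\pi q_k,\qquad q_k=S_b(x_{k+1}).\tag{4}$$

Write $a_k=x_{k,1}$ for the niche share and $o_k=x_{k,\bar s_k}$ for the rival share. Put $Z_k=\langle b,x_{k+1}\rangle$ and $U=\sum_{k=1}^Nu_{s_k}=O(1)$. Two lemmas describe the output of a chain and its response to perturbations.

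**Lemma 2.** *We have $a_k=O(2^{-k})$, $\sum_ko_k=O(1)$, and $o_k\le\rho^{\,n+1-k}$ for $k\le n$. Moreover, $a_1=A(U)+O(1/n)$.*

*Proof.* We have $a_k=2a_{k+1}/Z_k$ and $Z_k\ge\min(b_2,b_3)=1-O(1/n)$. Since $N\le6n$ and $a_{N+1}=2^{-N}/R$, this gives $a_k=O(2^{-k})$.

For large $n$, (4) also gives $o_k\le\rho\,x_{k+1,\bar s_k}$. Rival shares therefore decay geometrically toward the head within each of the at most three blocks of equal tastes. This proves both claims about $o_k$.

Write $Z_k=\kappa a_{k+1}+(1-a_{k+1})B_k$, where $B_k$ is a weighted average of $b_2$ and $b_3$. For $k<N$, we have $1-a_{k+1}\ge1-\pi$, and so $\log B_k=-u_{s_{k+1}}+O(o_{k+1}/n)$. Hence

$$\prod_{k=1}^NB_k=e^{-U}\big(1+O(1/n)\big).\tag{5}$$

The recursion for $a_k$ can be written as $1/a_k=(\kappa-B_k)/2+B_k/(2a_{k+1})$. Iterating it and using $\prod_{l<k}B_l=1+O(k/n)$, we find

$$\frac1{a_1}=\sum_{k=1}^N2^{-k}(\kappa-B_k)\prod_{l<k}B_l+R\prod_{l=1}^NB_l=c+Re^{-U}+O(1/n).\qquad■$$

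Next, consider a perturbation $ve^{\lambda t}$ of $u$, where $v\in\mathbb C^2$, $\|v\|_\infty\le1$, and $\operatorname{Re}\lambda\ge0$. Put $\beta=(0,-v_2,-v_3)$ and $\zeta=1/(1+\lambda)$, so that $|\zeta|\le1$. The linearized response $\xi_ke^{\lambda t}$ of $x_k$ has coordinates summing to zero. It is determined by $\xi_{N+1}=0$ and

$$\xi_{k,j}=\zeta\pi\Big[q_{k,j}(\beta_j-Y_k)+\frac{b_j\xi_{k+1,j}}{Z_k}\Big],\qquad Y_k=\langle q_k,\beta\rangle+\frac{\langle b,\xi_{k+1}\rangle}{Z_k}.\tag{6}$$

**Lemma 3.** *Uniformly in such $v$ and $\lambda$,*

$$\xi_1=A'(U)\Big(\sum_{k=1}^N\zeta^kv_{s_k}\Big)(e_1-e_{s_1})+O(1).$$

*Proof.* Put $\alpha_k=\xi_{k,1}/a_k$, $\omega_k=\xi_{k,2}-\xi_{k,3}$, and $\bar b=(b_2+b_3)/2$. Then

$$\langle b,\xi_k\rangle=(\kappa-\bar b)a_k\alpha_k+\tfrac12(b_2-b_3)\omega_k,$$

$$b_2\xi_{k,2}-b_3\xi_{k,3}=\bar b\,\omega_k-\tfrac12(b_2-b_3)a_k\alpha_k.$$

The first coordinate of (6) is $\alpha_k=\zeta(\alpha_{k+1}-Y_k)$. Equivalently,

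$$\alpha_k=\zeta\big[t_k\alpha_{k+1}-\langle q_k,\beta\rangle+O(|\omega_{k+1}|/n)\big],\tag{7}$$

where

$$t_k=1-\frac{(\kappa-\bar b)a_{k+1}}{Z_k}=\frac{B_k+(\bar b-B_k)a_{k+1}}{Z_k}\in(0,1].$$

Let $\alpha_*=\max_k|\alpha_k|$. Subtracting the last two coordinates of (6) gives, for large $n$,

$$|\omega_k|\le\rho|\omega_{k+1}|+C(1+2^{-k}\alpha_*).$$

Thus $\sum_k|\omega_k|\le C(n+\alpha_*)$. By (7), $\alpha_*\le N+C(n+\alpha_*)/n$. It follows that $\alpha_*=O(n)$ and $\sum_k|\omega_k|=O(n)$.

We have $-\langle q_k,\beta\rangle=v_{s_k}+O(a_k+o_k)$. Also $1-t_k=O(2^{-k})$, so $\prod_{l<k}t_l=\prod_{l\le N}t_l+O(2^{-k})$. Iterating (7) and summing the errors with Lemma 2 gives

$$\alpha_1=\Big(\prod_{l=1}^Nt_l\Big)\sum_{k=1}^N\zeta^kv_{s_k}+O(1).$$

Now $t_l=(B_l/Z_l)(1+O(2^{-l}/n))$ and $\prod_lZ_l=2^N\varepsilon/a_1=1/(Ra_1)$. By (5) and Lemma 2,

$$a_1\prod_{l=1}^Nt_l=Re^{-U}a_1^2+O(1/n)=A'(U)+O(1/n).$$

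This proves the claim for $\xi_{1,1}=a_1\alpha_1$.

Finally, let $j=\bar s_1$. For $k<n$, (6) gives $|\xi_{k,j}|\le\rho|\xi_{k+1,j}|+o_k(1+|Y_k|)$. Both $Y_k$ and $\xi_{n,j}$ are $O(n)$, so Lemma 2 yields $\xi_{1,j}=O(n^2\rho^n)=O(1)$. The remaining coordinate follows because the three sum to zero. ■

*Proof of Proposition 4.* We first close the feedback loop. Let $p=(p_2,p_3)$ be the niche shares of the two heads, and let $U_2,U_3$ be the values of $U$ for the two chains. Define

$$Q=\frac1\mu\mathrm{Id}+\frac1{\mu_1}\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad L(\lambda)=\begin{pmatrix}\ell_+&\ell_-\\ \ell_-&\ell_+\end{pmatrix},$$

$$\ell_+=\frac1n\sum_{k:\,s_k=s_1}\zeta^k,\qquad \ell_-=\frac1n\sum_{k:\,s_k\ne s_1}\zeta^k.$$

Whenever the heads' rival shares are at most $\rho^n$, expanding the logarithms in $u$ gives $nu=\gamma K(\mu^{-1}\mathbf 1-Qp)+O(1/n)$. Therefore

$$U_s=K\Phi_s(p)+O(1/n),\qquad \Phi(p)=\gamma L(0)(\mu^{-1}\mathbf 1-Qp).\tag{8}$$

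The function $\Phi$ depends on neither $n$ nor $K$.

At an equilibrium, the sources and background classes do not respond to $b$, so they contribute only the eigenvalue $-1$. On the chains, the derivative of $T$ is a nilpotent map, coming from the neighbors, plus a map that factors through $u\in\mathbb R^2$. For $\operatorname{Re}\lambda\ge0$, the characteristic polynomial of the Jacobian of (3) is thus a power of $1+\lambda$ times

$$\chi(\lambda)=\det(\mathrm{Id}-\Gamma(\lambda)).$$

Here $\Gamma(\lambda)v$ is the first-order change in $u$ caused by the two head responses in (6). Lemma 3 and $m=m^\circ+O(1/n)$ give, uniformly for $\operatorname{Re}\lambda\ge0$,

$$\Gamma(\lambda)=-\gamma K\,Q\operatorname{diag}\big(A'(U_2),A'(U_3)\big)L(\lambda)+O(1/n).\tag{9}$$

*Market (a).* At $\lambda=0$ we have $\ell_+=1$ and $\ell_-=2$, so $\Phi_2(p)-\Phi_3(p)=\gamma(p_2-p_3)/\mu$. Set

$$p^\circ=(1/c,0),\qquad g=\frac{\gamma}{4c\mu},\qquad U_0=\frac K2\big(\Phi_2(p^\circ)+\Phi_3(p^\circ)\big).$$

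Choose $0<r<1/(2c)$, independently of $K$, so that $\|p-p^\circ\|_\infty\le r$ implies $\|\Phi(p)-\Phi(p^\circ)\|_\infty\le g$. For such $p$, we have $K\Phi_2(p)\ge U_0+gK$ and $K\Phi_3(p)\le U_0-gK$. Since $A(U)=c^{-1}/(1+e^{U_0-U})$, it follows that

$$|A(K\Phi_s(p))-p^\circ_s|\le e^{-gK},\qquad A'(K\Phi_s(p))\le e^{-gK}.$$

Fix $K$ so large that $e^{-gK}<r$ and $3\gamma K\|Q\|_\infty e^{-gK}<1$. Then take $n$ large.

Consider the compact convex set of pairs of head states with $\|p-p^\circ\|_\infty\le r$ and rival shares at most $\rho^n$. From such a pair, compute $u$, and then compute new head states by (4). By (8) and Lemma 2, this continuous map preserves the set. Brouwer's theorem gives an equilibrium, at which

$$m_3-m_2=\delta\big(p_2-p_3+O(\rho^n)\big)>0.$$

Since $\|L(\lambda)\|_\infty\le3$, (9) gives $\|\Gamma(\lambda)\|_\infty<1$ for all $\operatorname{Re}\lambda\ge0$. The equilibrium is therefore stable. So is its mirror image, which has $m_2>m_3$.

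*Market (b).* At $\lambda=0$ we now have $\ell_+=\ell_-=3$. Hence $\Phi_2=\Phi_3$, and this common value is a decreasing function of $p_2+p_3$. Set $p^\circ=(\frac1{2c},\frac1{2c})$ and $U_0=K\Phi_2(p^\circ)$.

The equations $p_s=A(K\Phi_s(p))$ force $p_2=p_3$. By monotonicity, $p^\circ$ is their only solution. By (8) and Lemma 2, every equilibrium satisfies them up to $O(1/n)$. Thus, uniformly over equilibria, $p\to p^\circ$ and $A'(U_s)\to1/(4c)$ as $n\to\infty$.

Both $Q$ and $L(\lambda)$ are diagonal in the basis $(1,1),(1,-1)$. At every equilibrium, (9) therefore gives

$$\chi(\lambda)=\Big[1+\frac{\gamma K}{4c}\Big(\frac1\mu+\frac2{\mu_1}\Big)(\ell_++\ell_-)\Big]\Big[1+\frac{\gamma K}{4c\mu}(\ell_+-\ell_-)\Big]+o(1).$$

The first factor is at least one for real $\lambda\ge0$. The second equals one at $\lambda=0$. At $\lambda=\tau/n$ with $\tau=\log(4/3)$, Riemann sums give

$$\ell_+-\ell_-\ \to\ \Big(\int_0^1-\int_1^4+\int_4^6\Big)e^{-\tau t}\,dt=\frac{1-2(\frac34)+2(\frac34)^4-(\frac34)^6}{\tau}=-\frac{185}{4096\,\tau}.$$

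Fix $K$ large enough that the second factor has a negative limit there. For large $n$, every equilibrium then has $\chi(0)>0>\chi(\tau/n)$. Its Jacobian is nonsingular and, by the intermediate value theorem, has a positive real eigenvalue. By compactness, there are finitely many equilibria, and all are unstable.

*Positive weights and tastes.* With $n$ fixed, give each zero-weight class a small weight $\eta>0$ and rescale the other weights. Replace each taste $\theta_i$ by $(1-\eta)\theta_i+\eta(\frac13,\frac13,\frac13)$. This preserves the symmetry and yields a market satisfying §3.1.

The background keeps $m$ bounded away from zero, so the vector field is smooth in $(x,\eta)$ near the original set $\Omega$. By the implicit function theorem, the equilibria found above persist for small $\eta$. They keep their stability or instability and, in market (a), the sign of $m_3-m_2$. Their entries are positive by induction outward from the sources. In market (b), compactness shows that no other equilibria appear.

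Part (a) now follows from (F2). In market (b), any limit of $x^t$ is an equilibrium by (F1). There are finitely many equilibria and all are unstable, so by (F3), $x^t$ almost surely does not converge.

Finally, suppose that $m^t$ converged on a sample path satisfying (F1). Then $b$ would be constant on $\mathcal X$, making $\mathcal X$ invariant for the dynamics with a fixed discount. By Lemma 1, $\mathcal X$ would be a single point, so $x^t$ would converge. Hence $m^t$ almost surely does not converge. ■
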